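# Metric hub Steiner trees from minimum spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hub Steiner tree problem, a set of terminals must be connected by a tree. Hubs may be opened at a price, and an edge joining two hubs is discounted. For metric edge costs, Fukunaga, Ravi, Rudenko and Tang proved that a $\gamma$-approximation algorithm for Steiner tree yields a $2\gamma$-approximation algorithm for this problem.

We give a shorter proof, which only reweights the edges of the input graph. The same argument makes the Steiner tree subroutine unnecessary: for metric edge costs, shortest paths and one minimum spanning tree computation give a 2-approximation.

*Keywords:* Approximation algorithms, Hierarchical network design, Spanning tree, Steiner tree

## 1. Introduction

A carrier that installs consolidation facilities at both ends of a route can run that route at a reduced rate. The facilities are expensive, so their locations and the routes have to be chosen together. Fukunaga, Ravi, Rudenko and Tang [1] modeled this trade-off as follows.

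**Definition 1** *(Hub Steiner tree (HStT)).* An instance consists of an undirected graph $G=(V,E)$, terminals $R\subseteq V$, edge costs $c_e\ge 0$, opening costs $f_v\ge 0$, and a discount factor $\lambda\in[0,1]$. A solution is a tree $T$ with $R\subseteq V(T)$ together with a set of *hubs* $H\subseteq V(T)$. The edges of $T$ with both ends in $H$ are *hub-level* and form the set $T_H$. The other edges of $T$ are *lower-level*. The objective is to minimize

$$\operatorname{cost}(T,H)=\lambda\,c(T_H)+c(T\setminus T_H)+f(H).$$

Here a function applied to a set denotes the sum of its values, and the edges of a walk or multigraph are counted with multiplicity. We write OPT for the minimum cost. An instance is *metric* if $G$ is complete and $c_{xz}\le c_{xy}+c_{yz}$ for all distinct $x,y,z\in V$. The *edge-weighted Steiner tree* (EWST) problem asks for a minimum-weight tree containing $R$ in a graph with non-negative edge weights.

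Besides hardness results and a logarithmic approximation for general costs, which we do not revisit, [1] proves that a $\gamma$-approximation algorithm for EWST gives a $2\gamma$-approximation algorithm for metric HStT [1, Theorem 4.2]. The resulting ratio is about $2.77$ with the algorithm of Byrka et al. [2], and $2.576$ with that of the recent preprint [3]. The proof in [1], the only earlier one we know, computes a Steiner tree in the metric completion of a two-layer graph. It sorts the tree edges into four classes and expands those that cross between layers into paths. It then repairs the hub layer, which may pass through vertices where no hub was paid for.

Our contributions are the following.

1. In Section 2 we reprove the $2\gamma$ theorem for metric HStT by a reweighting of $G$. There is no auxiliary graph, and the computed tree needs no repair.
2. In the same section we deduce a $(2-2/k)$-approximation algorithm for metric HStT with $k\ge2$ terminals. This ratio is below $2\gamma$ even for an exact Steiner tree algorithm.
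3. In Section 3 we note that, for metric costs, the factor 2 extends to connectivity requirements given by proper functions.

The ingredients are classical. Doubling a tree and short-cutting it is the familiar traveling salesman argument (see [4]), and [1] already applies it to components of the hub layer. The spanning tree heuristic and its analysis are those of Kou, Markowsky and Berman [5]. Charging node costs to incident edges is also a standard device. What we add is the observation that these steps can share a single factor of 2. To this end we double the optimal solution in the analysis, whereas [1] doubles the computed solution in the algorithm.

## 2. Metric hub Steiner tree

In this section the instance is metric. We let every edge choose between paying its full cost and buying its own two hubs.

**Reduction 1.** Keep the graph $G$ and the terminals $R$, and give each edge $uv$ the weight

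$$w_{uv}:=\min\{\,c_{uv},\ \lambda c_{uv}+f_u+f_v\,\}.$$

These weights may charge a hub once for each incident edge. On a cycle, however, every hub is charged at most twice.

**Theorem 2.1.** *For a metric HStT instance, the weights of Reduction 1 have the following properties.*

*(a) For every forest $F$ in $G$, one can find in linear time a set $H\subseteq V(F)$ with $\operatorname{cost}(F,H)\le w(F)$.*

*(b) For every tree $T$ in $G$ and every $H\subseteq V(T)$, there is a closed walk $W$ through all vertices of $T$ with $w(W)\le 2\operatorname{cost}(T,H)$.*

**Proof.** (a) Open hubs at both ends of each edge $uv\in F$ with $w_{uv}<c_{uv}$. Such an edge becomes hub-level, and its weight $\lambda c_{uv}+f_u+f_v$ pays for the edge and both hubs. Every other edge $e\in F$ costs at most $c_e=w_e$, since $\lambda\le1$.

(b) The edges of $T_H$ form vertex-disjoint subtrees of $T$, each consisting of at least two vertices, all of them hubs. For each such subtree $K$, walk around $K$ using every edge twice, and skip repeated vertices. By the triangle inequality, this gives a cycle $C_K$ on $V(K)$ with $c(C_K)\le2c(K)$. (If $K$ is a single edge, $C_K$ consists of two copies of it.) Every vertex of $C_K$ has degree two, so

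$$w(C_K)\ \le\ \lambda c(C_K)+2f(V(K))\ \le\ 2\lambda c(K)+2f(V(K)).$$

In $T$, replace each $K$ by $C_K$ and each lower-level edge by two copies of itself. The resulting multigraph on $V(T)$ is connected and has only even degrees, so it has an Euler tour $W$. Using $w\le c$ on the lower-level edges, we obtain

$$w(W)\ \le\ 2\lambda c(T_H)+2f(H)+2c(T\setminus T_H)\ =\ 2\operatorname{cost}(T,H).\qquad\square$$

The theorem of [1] is an immediate consequence.

**Corollary 2.2** ([1, Theorem 4.2]). *A $\gamma$-approximation algorithm for EWST yields a $2\gamma$-approximation algorithm for metric HStT.*

**Proof.** Apply (b) to an optimal solution. The edges of the walk contain a tree spanning $R$ of weight at most $2\,\mathrm{OPT}$. Hence the given algorithm, run on $(G,w,R)$, returns a tree of weight at most $2\gamma\,\mathrm{OPT}$. Choose its hubs by (a). $\square$

This proof used only a tree inside $W$. Using the whole closed walk removes the factor $\gamma$.

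**Corollary 2.3.** *Metric HStT with $k\ge2$ terminals has a polynomial-time $(2-2/k)$-approximation algorithm.*

**Proof.** Let $d$ be the shortest-path distance in $G$ under $w$. Compute a minimum spanning tree $Q$ of the complete graph on $R$ with weights $d$. Replace each edge of $Q$ by a shortest path, take a spanning tree $F$ of the union of these paths, and choose hubs $H$ by (a). This takes $O(k|V|^2)$ time, and

$$\operatorname{cost}(F,H)\le w(F)\le d(Q).$$

Now let $W$ be the walk that (b) gives for an optimal solution, and mark one visit of $W$ to each terminal. The marks cut $W$ into $k$ subwalks. Discard a heaviest one. The remaining subwalks join the terminals in a path, so the minimality of $Q$ gives

$$d(Q)\le(1-1/k)\,w(W)\le(2-2/k)\,\mathrm{OPT}.\qquad\square$$

With a single terminal, the one-vertex tree without hubs is optimal. Thus every metric instance is approximated within a factor of 2.

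## 3. Conclusion

For metric edge costs, one reweighting proves the $2\gamma$ bound of [1] and improves it to 2.

The argument also covers the generalized network design problem discussed in the conclusion of [1], which includes Steiner forest. Let $h:2^V\to\{0,1\}$ be computable in polynomial time and *proper*. This means that $h(V)=0$, that $h(S)=h(V\setminus S)$ for all $S$, and that $h(A\cup B)\le\max\{h(A),h(B)\}$ for disjoint $A,B$. A forest is *feasible* if it contains an edge of the cut $\delta(S)$ whenever $h(S)=1$. For non-negative weights $w$, Goemans and Williamson [6] find in polynomial time a feasible forest of weight at most twice

$$\min\Big\{\sum_{e\in E}w_ex_e\ :\ x\ge0,\ \ x(\delta(S))\ge h(S)\ \text{ for all }S\subseteq V\Big\}.$$

Consider the problem of minimizing $\operatorname{cost}(F,H)$ over feasible forests $F$ and hub sets $H\subseteq V(F)$, with metric edge costs. Apply Theorem 2.1(b) to each component of an optimal solution, and let $x_e$ be half the total number of times the resulting walks use $e$. If $h(S)=1$, then some component has vertices on both sides of $\delta(S)$, and its closed walk crosses this cut at least twice. So $x$ is feasible for the linear program, and its value is at most the optimal cost. Running the algorithm of [6] on the weights of Reduction 1 and choosing hubs by Theorem 2.1(a) is therefore a 2-approximation.

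The analysis in Corollary 2.3 is tight for that algorithm. Take $\lambda=1$, $f=0$ and $0<\epsilon<1$, with $k$ terminals at pairwise distance $2-\epsilon$ and one further vertex at distance 1 from each. The algorithm pays $(2-\epsilon)(k-1)$, while $\mathrm{OPT}\le k$. We leave open whether metric HStT admits a constant approximation ratio below 2.

## References

[1] T. Fukunaga, R. Ravi, O. Rudenko, Z. Tang, Two-level hub Steiner trees, Inf. Process. Lett. 174 (2022) 106209.

[2] J. Byrka, F. Grandoni, T. Rothvoß, L. Sanità, Steiner tree approximation via iterative randomized rounding, J. ACM 60 (1) (2013) 6.

[3] A. Li, J. Zeng, I. Zhang, S. Zhang, An improved Steiner tree approximation algorithm, arXiv:2612.27841, 2026.

[4] D.J. Rosenkrantz, R.E. Stearns, P.M. Lewis II, An analysis of several heuristics for the traveling salesman problem, SIAM J. Comput. 6 (3) (1977) 563–581.

[5] L. Kou, G. Markowsky, L. Berman, A fast algorithm for Steiner trees, Acta Inform. 15 (1981) 141–145.

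[6] M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (2) (1995) 296–317.
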